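\documentclass{siamart220329}
\usepackage{amsmath,amsfonts,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\unit}{\operatorname{unit}}

\title{Restarted Anderson Acceleration with Truncated Gram-Schmidt Can Lose the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a symmetric positive definite system with spectrum in $[\lambda_1,\lambda_2]$, Anderson Acceleration with Truncated Gram-Schmidt (AATGS) and window size three needs $O(\sqrt\kappa)$ steps per digit, where $\kappa=\lambda_2/\lambda_1$. In practice the method is restarted from its last two iterates whenever an error monitor exceeds a threshold. We prove that the square-root bound does not extend to this restarted algorithm, even in exact arithmetic. For the mixing parameter $\beta=2/(\lambda_1+\lambda_2)$ and every finite threshold, the worst-case number of steps per digit, in the limit of small tolerances, is of order $\kappa$. For large $\kappa$ it is at least $4/9-o(1)$ times that of the unaccelerated iteration. The examples depend on the tolerance, and have order five for all sufficiently large thresholds. We also show that, for any $\beta$ with $\lambda_1<1/\beta<\lambda_2$, a single restart can replace finite termination on a fixed system of order five by permanent linear convergence with factor $1-O(1/\kappa)$. For larger windows we obtain the worst-case bound in a restricted range of thresholds.
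\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}
We are concerned with the linear system
\begin{equation}\label{eq:problem}
f(x)\equiv b-Ax=0,
\end{equation}
where $A$ is real symmetric with spectrum in $[\lambda_1,\lambda_2]$ and $0<\lambda_1<\lambda_2$. Let $\kappa=\lambda_2/\lambda_1$ and $f_j=f(x_j)$. The fixed point iteration $x_{j+1}=x_j+\beta f_j$ multiplies the residual by $G=I-\beta A$. Its best parameter for the interval is $\beta_*=2/(\lambda_1+\lambda_2)$, for which $\|G\|\le c\equiv(\kappa-1)/(\kappa+1)$.

Tang, Xu, He, Saad, and Xi \cite{aatgs} introduced a variant of Anderson Acceleration (AA) \cite{anderson}, called AATGS, that takes advantage of the symmetry of $A$. They proved that with a window of size three it generates the same iterates as full-depth AA, and that
\begin{equation}\label{eq:cheb}
\|f_{j+1}\|\le 2\|G\|\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j}\|f_0\|,
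\end{equation}
see \cite[Corollary 2.6 and Theorem 2.7]{aatgs}. To control rounding errors they added an automatic restart \cite[Section 3]{aatgs}. A scalar monitor, proportional to a constant $C$, is compared with a threshold $\eta$. When it is larger, the stored vectors are dropped and the method continues from the last two iterates. The defaults are $C=1$ and $\eta=10^3$. The bound \eqref{eq:cheb} concerns the method without restarts. It is natural to expect that it persists in some form when $\eta$ is large, and that one isolated restart costs no more than a delay. We show that both expectations are false.

Several related methods have been analyzed. Full-depth AA is essentially GMRES \cite{walkerni}, and windowed AA($m$) is never slower than the bound $\|G\|^j$ on linear contractions \cite{tothkelley}. The residual polynomials of AA($m$) contain increasing powers of $G$ \cite{dhk}, and the restart of AATGS introduces a similar factor. Other short-term recurrences for AA are given in \cite{wbl,wbly}. Convergence results for restarted AA can be found in \cite{wbly,kds}, but the restarts considered there discard the whole history, so that each cycle is a new Krylov process.

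Two earlier results are closest to ours. Garner, Lerman, and Zhang \cite{glz} showed that AA(1) can reproduce the fixed point iteration when $G$ has the eigenvalues $\pm c$; see \cite{lz} for general contractions. AATGS restarted after every step is AA(1). Evaluating the monitor on their example shows that it applies to AATGS when the normalized threshold
\[
\hat\eta=\eta\lambda_1/C
\]
is below $(\kappa+1)^{-1/2}$. It gives no information once the window is allowed to grow. Second, Crowder and Wolfe \cite{cw} and Powell \cite{powell} showed that the Conjugate Gradient method started with a nonstandard direction may converge only linearly. The slow orbit used below is an example of their kind for the Conjugate Residual recurrence. Our task is to prove that the restart puts AATGS on such an orbit from a standard start, and that later restarts fail to remove it.

The convergence factor of the orbit is the number $\rho\in(0,1)$ defined by
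\begin{equation}\label{eq:rho}
\rho^2=1-\frac{\big(\sqrt{\kappa^2+14\kappa+1}-\kappa-1\big)^2}{4\kappa},
\qquad\text{so that}\quad \rho=1-\frac{9}{2\kappa}+O(\kappa^{-2}).
\end{equation}
Theorem~\ref{thm:single} shows that if $\lambda_1<1/\beta<\lambda_2$, one restart can make AATGS(3) converge forever with a factor as close to $\rho$ as we wish. Our main result, Theorem~\ref{thm:auto}, treats the automatic restart with $\beta=\beta_*$. For $m=3$, every $\eta>0$ and every $N\ge4$, it gives a system with
\[
c_0(\kappa)\,(N^4+\hat\eta)^{-2}\rho^{\,j}\ \le\ \|f_j\|/\|f_0\|\ \le\ c^{\,j},\qquad j\le N .
\]
The system has order five if $\hat\eta\ge6$. The same bounds hold for every $m\ge4$ if $\kappa\ge40$ and $\hat\eta\le1/8$. Since $c=1-2/\kappa+O(\kappa^{-2})$, the elementary upper bound $c^j$ is, up to a constant factor in the number of steps, the best possible guarantee in these cases.

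Section~\ref{sec:after} describes AATGS(3) after a restart. Section~\ref{sec:orbit} constructs the orbit and a way to enter it. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} discusses their scope. We work in exact arithmetic with a constant $\beta>0$. Norms without a subscript are Euclidean, and Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c||c|c}
\toprule
Symbol & Description & Symbol & Description\\
\midrule
$\Delta x_i$ & $x_{i+1}-x_i$ & $\sigma$ & $\lambda_1+\lambda_2$\\
$\Delta f_i$ & $f_{i+1}-f_i$ & $\varpi$ & $\lambda_1\lambda_2$\\
$\unit(v)$ & $v/\|v\|$ & $\Lambda$ & $\lambda_2-\lambda_1$\\
$P_{v,w}$ & orthogonal projector onto $\{v,w\}^\perp$ & $P_v$ & the same for $\{v\}^\perp$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\section{AATGS after a Restart}
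\label{sec:after}

\subsection{AATGS(m) with restarting}
Algorithm~\ref{alg:restart} states the method of \cite[Section 3]{aatgs}. The vectors $q_i$ in a window are orthonormal, so the modified Gram-Schmidt loop of \cite{aatgs} can be written as one projection. The vector $r_j$ is denoted by $\bar f_j$ in \cite{aatgs}.

\begin{algorithm}[H]
\caption{AATGS($m$) with restarting}\label{alg:restart}
\begin{algorithmic}[1]
\State Given $x_0$, $m$, $\beta$, $\eta$, $C$, set $x_1=x_0+\beta f_0$ and $k=0$
\For{$j=1,2,\ldots$}
\State $W=\{i:\max(k,j-m)<i<j\}$, \quad $s_{ij}=(\Delta f_{j-1},q_i)$ for $i\in W$
\State $q=\Delta f_{j-1}-\sum_{i\in W}s_{ij}q_i$, \quad $s_{jj}=\|q\|$, \quad $q_j=q/s_{jj}$
\State $u_j=(\Delta x_{j-1}-\sum_{i\in W}s_{ij}u_i)/s_{jj}$
\State Let $Q_j$ and $U_j$ have the columns $q_i$ and $u_i$, $i\in W\cup\{j\}$
\State $\theta_j=Q_j^Tf_j$, \quad $r_j=f_j-Q_j\theta_j$, \quad $x_{j+1}=x_j-U_j\theta_j+\beta r_j$
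\State $w_j=\big(C\|\Delta x_{j-1}\|_\infty+\sum_{i\in W}|s_{ij}|w_i\big)/s_{jj}$
\State \textbf{if} $w_j>\eta$ \textbf{then} set $k=j$ \Comment{restart after step $j$}
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm breaks down if $s_{jj}=0$. Until then, an induction gives $q_j=-Au_j$ for problem \eqref{eq:problem}, whatever the restart times. Also, $\Delta f_{j-1}\in\Span\{Q_j\}$. Hence
\begin{equation}\label{eq:basic}
f_{j+1}=Gr_j,\qquad r_j=(I-Q_jQ_j^T)f_j=(I-Q_jQ_j^T)f_{j-1},
\end{equation}
and in particular
\begin{equation}\label{eq:upper}
\|r_j\|\le\|f_j\|,\qquad \|f_{j+1}\|\le\|G\|\,\|f_j\| .
\end{equation}

We call the steps between two restarts a \emph{cycle}. A cycle starts from two residuals, and we call the line through them its \emph{initial line}. If a restart follows step $j\ge2$, the new initial line passes through $Gr_{j-1}$ and $Gr_j$. The second of these vectors is in general not $G$ times the first. The new cycle therefore need not be a Krylov process, and the theory of \cite{aatgs} does not apply to it.

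\subsection{A three-step recurrence for linear symmetric problems}
Some structure survives the restart. Write a line that misses the origin as $L=a_1+\R p_1$, with $\|p_1\|=1$ and $0\ne a_1\perp p_1$. Define
\begin{equation}\label{eq:pa}
\begin{aligned}
p_2&=\unit(P_{p_1}Aa_1), & a_2&=P_{p_2}a_1,\\
p_3&=\unit(P_{p_1,p_2}Ap_2), & a_3&=P_{p_3}a_2,\\
p_4&=\unit(P_{p_2,p_3}Ap_3), & a_4&=P_{p_4}(a_3-\beta\tau p_1),
\end{aligned}
\end{equation}
where $\tau=\tau(L)=(Aa_2,p_1)$ is called the \emph{defect} of $L$. Its sign depends on that of $p_1$. We set
\[
\Phi(L)=a_2+\R p_2,\qquad \Psi(L)=a_3+\R p_3,\qquad \Omega(L)=a_4+\R p_4,
\]
and let $\Omega'(L)$ be the line through $a_3$ and $a_4$. The map $\Phi$ is one Conjugate Residual step from the residual $a_1$, with previous residual direction $p_1$.

Since $(Aa_1,a_1)>0$, the vector $p_2$ is always defined and $(a_1,p_2)\ne0$. Next, $Aa_2$ lies in $\Span\{p_1,p_2,Ap_2\}$, and $a_2\perp p_1,p_2$. If $a_2\neq0$, then $(Aa_2,a_2)>0$ shows that $p_3$ is defined and that
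\begin{equation}\label{eq:Aa2}
Aa_2\in\Span\{p_1,p_2,p_3\},\qquad (a_2,p_3)\ne0 .
\end{equation}
We call $L$ \emph{regular} if its four images are defined and miss the origin.

\begin{lemma}\label{lem:three}
Number the steps of a cycle of AATGS(3) from one. Let $L_0$ be its initial line and $L_{i+1}=\Omega(L_i)$. If $L_0,\ldots,L_i$ are regular then, as long as the cycle lasts, there is no breakdown up to step $3i+4$, and
\[
q_{3i+l}=\pm p_l(L_i),\qquad r_{3i+l}=a_l(L_i),\qquad l=1,2,3,4 .
\]
A restart after step $3i+2$, $3i+3$ or $3i+4$ produces the image under $G$ of $\Phi(L_i)$, $\Psi(L_i)$ or $\Omega'(L_i)$, respectively, as the next initial line.
\end{lemma}

\begin{proof}
Put $j=3i+1$. Assume inductively that $q_j=\pm p_1$ and $r_j=a_1$, which is clear for $i=0$. For $i\ge1$ assume also that
\begin{equation}\label{eq:hyp}
Aq_{j-1}\in\Span\{Q_j\},\qquad (f_j,q_{j-2})=0 .
\end{equation}

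At step $j+1$ the vector $\Delta f_j=-\beta Aa_1-Q_j\theta_j$ is orthogonalized against $q_j$ and, if $i\ge1$, against $q_{j-1}$. The second relation in \eqref{eq:hyp} shows that this removes all of $Q_j\theta_j$. The first gives $(Aa_1,q_{j-1})=(r_j,Aq_{j-1})=0$. Thus $q_{j+1}=\pm p_2$. Projecting $f_j=a_1+Q_j\theta_j$ as in \eqref{eq:basic} gives $r_{j+1}=a_2$.

At step $j+2$ we have $\Delta f_{j+1}=G(a_2-a_1)=-(a_1,p_2)Gp_2$, so $q_{j+2}=\pm p_3$. The vector $f_{j+1}=Ga_1$ differs from $a_1$ by an element of $\Span\{p_1,p_2\}$, so its projection is $r_{j+2}=a_3$.

At step $j+3$ we have $\Delta f_{j+2}=-(a_2,p_3)Gp_3$, so $q_{j+3}=\pm p_4$. By \eqref{eq:Aa2}, $f_{j+2}=Ga_2$ differs from $a_3-\beta\tau p_1$ by an element of $\Span\{p_2,p_3\}$. Hence $r_{j+3}=a_4$.

Finally, $Ap_3\in\Span\{p_2,p_3,p_4\}$ and $(f_{j+3},p_2)=(a_3,Gp_2)=0$, because $a_3\perp p_1,p_2,p_3$. This is \eqref{eq:hyp} for $j+3$. The assertion on restarts follows from $a_1,a_2\in\Phi(L_i)$ and $a_2,a_3\in\Psi(L_i)$.
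\end{proof}

When the defect vanishes, the cycle reduces to the Conjugate Residual recurrence. As in Powell's analysis of nonstandard starts \cite{powell}, a failure of global orthogonality is then carried along from step to step. We measure it by
\[
E(L)=(Ap_1,p_2)(Ap_2,p_3)(Ap_3,p_1).
\]

\begin{lemma}\label{lem:zero}
If $\tau(L)=0$ and $a_2\ne0$, then $\Psi(L)=\Phi^2(L)$ and $\tau(\Phi(L))=0$. If also $a_3\ne0$, then $p_4$ is defined, $\Omega(L)=\Omega'(L)=\Phi^3(L)$, and $E(\Phi(L))=E(L)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Aa2} and $\tau=0$ we have $\unit(P_{p_2}Aa_2)=\pm p_3$. Thus $\Phi^2(L)=\Psi(L)$, and $\tau(\Phi(L))=(a_3,Ap_2)=0$. If $a_3\ne0$, the same argument applies to $\Phi(L)$, whose first three directions are $p_2,p_3,p_4$ up to sign. It gives $\Phi^3(L)=\Omega(L)$ and $(a_3,p_4)\neq0$, hence also $\Omega'(L)=\Omega(L)$. Expanding $Ap_2$ in $p_1,p_2,p_3$ and $Ap_3$ in $p_2,p_3,p_4$ yields
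\[
(Ap_4,p_2)=(Ap_1,p_2)(p_1,p_4),\qquad (Ap_3,p_1)=(Ap_3,p_4)(p_1,p_4).
\]
Therefore $E(\Phi(L))=(Ap_2,p_3)(Ap_3,p_4)(Ap_4,p_2)=E(L)$.
\end{proof}

Repeated restarts do not keep the defect at zero, so we also need to know how a nonzero defect evolves.

\begin{lemma}\label{lem:defect}
Let $L$ and $\Omega(L)$ be regular. Let $\hat a$ and $a_5$ be the points of $\Phi(\Psi(L))$ and $\Phi(\Omega(L))$ closest to the origin, and let $\gamma=(a_3-\beta\tau p_1,p_4)$. Then
\begin{gather}
(a_2,p_3)\,\tau(\Psi(L))=(\hat a,p_1)\,\tau(L),\label{eq:defPsi}\\
\gamma\,\tau(\Omega(L))=(Ga_5,p_1)\,\tau(L),\qquad (Ga_5,a_3)=\|a_5\|^2 .\label{eq:defOmega}
\end{gather}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:defPsi} equals $(\hat a,Aa_2-Aa_3)$. By construction $\hat a$ is orthogonal to $p_3$ and $Aa_3$. It is a combination of $a_3$, $p_3$ and $Aa_3$, so it is also orthogonal to $p_2$. Now \eqref{eq:Aa2} gives \eqref{eq:defPsi}.

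Consider next a cycle with initial line $L$. By Lemma~\ref{lem:three} and \eqref{eq:basic}, $a_5=r_5$ is an orthogonal projection of both $f_4=Ga_3$ and $f_5=Ga_4$. Hence $(Ga_5,a_3)=(Ga_5,a_4)=\|a_5\|^2$. So $Ga_5$ is orthogonal to $a_3-a_4=\beta\tau p_1+\gamma p_4$. Since $(Ga_5,p_4)=-\beta\tau(\Omega(L))$, this proves \eqref{eq:defOmega}.
\end{proof}

\section{A Slowly Converging Orbit}
\label{sec:orbit}
Throughout this section we assume $\lambda_1<1/\beta<\lambda_2$ and set
\[
A_0=\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2,\lambda_2),\qquad G_0=I-\beta A_0,\qquad g_i=1-\beta\lambda_i ,
\]
so that $g_2<0<g_1$. The component of $v\in\R^4$ in the eigenspace of $\lambda_i$ is denoted by $v^{(i)}$. The reason for this choice of $A_0$ is that for $\beta=\beta_*$ the matrix $G_0/c$ is orthogonal and commutes with $A_0$. The factor $G_0$ introduced by a restart is then merely a scaled symmetry of the problem.

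\subsection{The stationary line}
For a line $L=a_1+\R p_1$ in $\R^4$ let $\nu=\unit(a_1)$ and
\[
H=[\nu,p_1]^TA_0[\nu,p_1]=\begin{bmatrix}\xi&\alpha\\ \alpha&\chi\end{bmatrix},\qquad
\zeta=\sigma-\operatorname{tr}H,\qquad J=\det H-\varpi .
\]
We call $z(L)=(\xi,\zeta,J)$ the \emph{coordinates} of $L$. The last two depend only on the plane spanned by $L$. The Gram matrices of the pairs $(\nu^{(i)},p_1^{(i)})$ are
\begin{equation}\label{eq:gram}
\Gamma_1=(\lambda_2I-H)/\Lambda,\qquad \Gamma_2=(H-\lambda_1I)/\Lambda .
\end{equation}
The sign of $p_1$ can be chosen so that $\alpha\ge0$. Hence $z(L)$ determines $L$ up to scaling and orthogonal maps that commute with $A_0$. For $A=A_0$ the maps $\Phi,\Psi,\Omega,\Omega'$ commute with these operations, so they act on the coordinates.

\begin{lemma}\label{lem:coord}
Let $A=A_0$ and $h=\|P_{\nu,p_1}A_0\nu\|$. Then $h^2=\sigma\xi-\varpi-\xi^2-\alpha^2=\xi\zeta+J$. If $h>0$, the coordinates of $\Phi(L)$ are
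\begin{equation}\label{eq:map}
\xi^+=\frac{\xi(\varpi+J^+)}{\xi^2+h^2},\qquad \zeta^+=\frac{\alpha^2}{h^2}\,\zeta,\qquad J^+=\frac{\alpha^2}{h^2}\,J,
\end{equation}
and
\begin{equation}\label{eq:ratio}
\frac{\|a_2\|^2}{\|a_1\|^2}=\frac{h^2}{\xi^2+h^2},\qquad
\frac{\tau(L)}{\|a_1\|}=\frac{\alpha J}{\xi^2+h^2},\qquad
(A_0p_1,p_2)=\frac{\alpha(\xi+\zeta)}{\sqrt{\xi^2+h^2}} .
\end{equation}
\end{lemma}

\begin{proof}
We use $A_0^2=\sigma A_0-\varpi I$. The formula for $h^2$ follows from $\|A_0\nu\|^2=\sigma\xi-\varpi$. Write $A_0\nu=\xi\nu+\alpha p_1+h\nu'$ with a unit vector $\nu'\perp\nu,p_1$. The identities $(A_0\nu,A_0p_1)=\sigma\alpha$ and $(A_0\nu,A_0\nu')=\sigma h$ give
\[
(A_0\nu',p_1)=\alpha\zeta/h,\qquad (A_0\nu',\nu')=\sigma-\xi-\alpha^2\zeta/h^2 .
\]
Moreover,
\[
p_2=\frac{\xi\nu+h\nu'}{\sqrt{\xi^2+h^2}},\qquad a_2=\|a_1\|\,\frac{h\,(h\nu-\xi\nu')}{\xi^2+h^2},
\]
which proves \eqref{eq:ratio}. The plane of $\Phi(L)$ has the orthonormal basis $\nu,\nu'$. Thus $\zeta^+=\sigma-\xi-(A_0\nu',\nu')$ and
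\[
J^+=\xi(A_0\nu',\nu')-h^2-\varpi=\alpha^2-\alpha^2\xi\zeta/h^2=\alpha^2J/h^2 .
\]
Finally, $\xi^+$ is the Rayleigh quotient of $h\nu-\xi\nu'$, which is $\xi[\xi(A_0\nu',\nu')-h^2]/(\xi^2+h^2)$.
\end{proof}

On the invariant surface $J=0$ the map \eqref{eq:map} becomes
\begin{equation}\label{eq:map0}
\xi^+=\frac{\varpi}{\xi+\zeta},\qquad \zeta^+=\frac{\alpha^2}{\xi}=\sigma-\xi-\zeta-\frac{\varpi}{\xi}.
\end{equation}
It has the fixed point $z_*=(\xi_*,\zeta_*,0)$, where $\xi_*$ is the positive root of $\xi^2+\sigma\xi-3\varpi$ and $\zeta_*=\varpi/\xi_*-\xi_*$. Since $\sigma^2>4\varpi$, this quadratic is negative at $2\varpi/\sigma$ and positive at $3\varpi/\sigma$ and at $\sqrt\varpi$. Hence
\begin{equation}\label{eq:xibounds}
\lambda_1<2\varpi/\sigma<\xi_*<3\varpi/\sigma<3\lambda_1,\qquad \xi_*<\sqrt\varpi<\sigma/2,\qquad \zeta_*>0 .
\end{equation}

At $z_*$ we have $\alpha^2=h^2=\xi_*\zeta_*>0$, and
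\begin{equation}\label{eq:dets}
\det\Gamma_1=\lambda_2\zeta_*/\Lambda^2,\qquad \det\Gamma_2=\lambda_1\zeta_*/\Lambda^2 .
\end{equation}
As $\lambda_1<\xi_*<\lambda_2$, both matrices in \eqref{eq:gram} are positive definite. Their Cholesky factors therefore provide a line for every $z$ near $z_*$, depending smoothly on $z$. We call a line with coordinates $z_*$ \emph{stationary}.

A stationary line has defect zero. By \eqref{eq:ratio}, $\Phi$ multiplies its distance to the origin by $(1-\xi_*^2/\varpi)^{1/2}$, which is the number $\rho$ in \eqref{eq:rho}. By Lemma~\ref{lem:zero} the line is regular, and all four maps fix $z_*$ and are smooth near it. We will use two consequences of \eqref{eq:xibounds}. Since $1-c^2=4\varpi/\sigma^2$,
\begin{equation}\label{eq:rhoc}
1-c^2<1-\rho^2<\tfrac94(1-c^2).
\end{equation}
Also, $\chi=(2\sigma-\xi_*)/3$ at $z_*$, so the weights $\omega_i=\|p_1^{(i)}\|^2$ satisfy
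\begin{equation}\label{eq:weights}
\omega_1=\frac13+\frac{\xi_*-\lambda_1}{3\Lambda}\in\Big(\frac13,\frac12\Big),\qquad \omega_2=1-\omega_1 .
\end{equation}
For example, $\lambda_1=1$ and $\lambda_2=6$ give $z_*=(2,1,0)$, $\omega_1=2/5$ and $\rho=1/\sqrt3$.

\subsection{Stability of the stationary line}
The monitor decides in which order the four maps are applied. The next lemma shows that no order can produce an exponential instability.

\begin{lemma}\label{lem:linear}
Every product of $k\ge1$ Jacobian matrices of $\Phi,\Psi,\Omega,\Omega'$ at $z_*$ has norm $O(k)$, uniformly in the choice of the factors.
\end{lemma}

\begin{proof}
The Jacobian of \eqref{eq:map0} at the fixed point is
\[
B=\begin{bmatrix}\rho^2-1&\rho^2-1\\ \rho^2/(1-\rho^2)&-1\end{bmatrix}.
\]
It has determinant $1$ and trace $\rho^2-2\in(-2,-1)$. Its eigenvalues are thus distinct and of modulus one, and its powers are bounded. On $J=0$ each of the four maps is a power of $\Phi$, by Lemma~\ref{lem:zero}. So the Jacobian of each map $F$ has the form
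\[
\begin{bmatrix}B^{l}&*\\0&\mu_F\end{bmatrix},\qquad l\in\{1,2,3\}.
\]
It suffices to show that $|\mu_F|=1$, since the upper right block of a product is then a sum of $k$ bounded terms.

For $\Phi$ this follows from \eqref{eq:map} and $\alpha^2=h^2$. The lines $\Omega(L)$ and $\Omega'(L)$ span the same plane $\{p_2,p_3\}^\perp$, so $\mu_{\Omega'}=\mu_\Omega$. In view of the middle formula in \eqref{eq:ratio}, it remains to prove that
\begin{equation}\label{eq:limits}
\left|\frac{\tau(\Psi(L))}{\tau(L)}\right|\to\rho^2,\qquad
\left|\frac{\tau(\Omega(L))}{\tau(L)}\right|\to\rho^3\qquad\text{as } z(L)\to z_*,\ J\ne0 .
\end{equation}

We evaluate the coefficients in Lemma~\ref{lem:defect} at a stationary line. There $\|a_{l+1}\|=\rho\|a_l\|$, $\hat a=a_4=a_3-\gamma p_4$, and $|\gamma|=\rho\,|(a_2,p_3)|\ne0$. The vectors $p_1,p_2,p_3,a_3$ form an orthogonal basis of $\R^4$, so
\[
p_4=(p_1,p_4)\,p_1+\gamma\,a_3/\|a_3\|^2,\qquad (p_1,p_4)^2=1-\gamma^2/\|a_3\|^2=\rho^2 .
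\]
Hence $|(\hat a,p_1)|=\rho|\gamma|=\rho^2|(a_2,p_3)|$, which is the first limit. Next, $(G_0a_5,p_4)=-\beta\tau(\Omega(L))=0$. Inserting the expansion of $p_4$ and using \eqref{eq:defOmega}, we get
\[
\rho\,|(G_0a_5,p_1)|=|\gamma|\,\|a_5\|^2/\|a_3\|^2=\rho^4|\gamma| .
\]
This is the second limit.
\end{proof}

For lines of defect zero, the invariant $E$ gives stability for all times.

\begin{lemma}\label{lem:min}
For $A=A_0$, the restriction of $E$ to $J=0$ has a strict local minimum at $z_*$.
\end{lemma}

\begin{proof}
Put $X=\xi+\zeta=\sigma-(A_0p_1,p_1)$ and $Y=\xi^++\zeta^+=\sigma-(A_0p_2,p_2)$. By \eqref{eq:map0}, $Y=\varpi/X+\sigma-X-\varpi/\xi$, so $(X,Y)$ are local coordinates on $J=0$. Expanding $A_0p_2$ in the identity $(A_0p_1,A_0p_2)=\sigma(A_0p_1,p_2)$ gives
\[
(A_0p_2,p_3)(A_0p_3,p_1)=(A_0p_1,p_2)(X+Y-\sigma).
\]
By \eqref{eq:ratio} and \eqref{eq:map0}, $(A_0p_1,p_2)^2=\zeta^+X=XY-\varpi$. Therefore
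\[
E=(XY-\varpi)(X+Y-\sigma).
\]
At $z_*$ we have $X=Y=\varpi/\xi_*$, and both partial derivatives equal $3X^2-\sigma X-\varpi=0$. The Hessian has the eigenvalues $6X-\sigma$ and $\sigma-2X$. They are positive because $\sigma/3<X<\sigma/2$ by \eqref{eq:xibounds}.
\end{proof}

We will apply these lemmas to a symmetric matrix $\hat A=A_0+O(\delta)$, with coordinates always computed from $A_0$. Fix a closed ball $\mathcal U$ centered at $z_*$ in which all lines are regular for $A_0$. The lines with $\|a_1\|=1$ and $z(L)\in\mathcal U$ form a compact set, near which \eqref{eq:pa} is smooth in the line and in the matrix. This gives the following perturbation property.

\begin{quote}
(P) For small $\delta$, every line with $z(L)\in\mathcal U$ is regular for $\hat A$. Replacing $A_0$ by $\hat A$ changes the vectors $p_l$ and $a_l/\|a_1\|$, the numbers $\tau/\|a_1\|$ and $E$, and the coordinates of the four images by $O(\delta)$, uniformly in $L$.
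\end{quote}

\subsection{Entering the orbit through a restart}
A standard start cannot produce a stationary line, because the Krylov subspaces of $A_0$ have dimension at most two. We therefore add a fifth dimension, which couples two such subspaces and is removed by the first restart.

Let $y\in\R^4$ with $y^{(1)},y^{(2)}\ne0$, and put $D=\Span\{y^{(1)},y^{(2)}\}$ and $S=D^\perp$. Both planes are invariant under $A_0$, which has the eigenvalues $\lambda_1,\lambda_2$ on each. Split a unit vector $p\in\R^4$ as $p=p_S+p_D$. We call the pair $(y,p)$ \emph{admissible} if $p_D$ is a nonzero multiple of $A_0G_0^{-1}y$ and $p_S^{(1)},p_S^{(2)}\ne0$.

For an admissible pair and small $\delta>0$, define on $\R^5=\R^4\oplus\R$
\begin{equation}\label{eq:Gdelta}
G=(1-K\delta)\begin{bmatrix}G_0&\delta p\\ \delta p^T&\delta^2p^TG_0^{-1}p\end{bmatrix},
\qquad A=\frac{I-G}{\beta}.
\end{equation}
Since $g_2<0<g_1$, a sufficiently large constant $K$ places the spectrum of $G$ in $[g_2,g_1]$, and that of $A$ in $[\lambda_1,\lambda_2]$. Choose orthonormal bases $e_1,e_2$ of $S$ and $e_4,e_5$ of $D$ with $e_2=\unit(p_S)$ and $e_4=\unit(p_D)$. Let $e_3$ be the added coordinate vector. The right-hand side and initial guess are
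\begin{equation}\label{eq:f0}
b=f_0=A^{-1}e_1,\qquad x_0=0 .
\end{equation}

\begin{lemma}\label{lem:entry}
Apply AATGS($m$), $m\ge3$, to \eqref{eq:Gdelta}--\eqref{eq:f0}, with the first restart after step $3$. For small $\delta$ we have $q_j=\pm e_j$ for $j\le3$, and the initial line of the second cycle is
\begin{equation}\label{eq:landing}
K_0\delta^2\big(y+O(\delta)\big)+\R\big(p+O(\delta)\big),
\end{equation}
with a constant $K_0\ne0$. This line and all later vectors $f_j,q_j,r_j$ lie in the range of $G$. An isometry within $O(\delta)$ of the inclusion $\R^4\subset\R^5$ identifies $\R^4$ with this range, and the restriction of $A$ with a symmetric matrix $\hat A=A_0+O(\delta)$. The estimates are locally uniform in the admissible pair.
\end{lemma}

\begin{proof}
In the basis $e_1,\ldots,e_5$ the matrix $G$ is tridiagonal. Its entries $G_{32}$ and $G_{43}$ equal $(1-K\delta)\delta$ times $\|p_S\|$ and $\|p_D\|$. The entry $G_{21}$ has a nonzero limit as $\delta\to0$, since $p_S$ is not an eigenvector of $A_0$. The first initial line is $f_0+\R e_1$. The first three steps in the proof of Lemma~\ref{lem:three} now give $q_j=\pm e_j$, and $r_3$ is the component $f_D$ of $f_0$ in $D$.

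Let $\phi_i=(f_0,e_i)$. As $\delta\to0$, $\phi_2=(A_0^{-1}e_1,e_2)+O(\delta)$, and the limit is nonzero. The last three rows of $Af_0=e_1$ read
\[
A_{32}\phi_2+A_{33}\phi_3+A_{34}\phi_4=0,\qquad A_{DD}f_D=-A_{43}\phi_3e_4 ,
\]
where $A_{DD}=A_0|_D+O(\delta)$ is the trailing block. Hence $\phi_3=\delta\|p_S\|\phi_2(1+O(\delta))$, and $r_3=K'\delta^2(A_0^{-1}e_4+O(\delta))$ with $K'\ne0$.

The new initial line is $Gr_3+\R Ge_3$. By admissibility, $G_0A_0^{-1}e_4$ is a nonzero multiple of $y$. Also, $Ge_3=\delta(p+O(\delta))$. This proves \eqref{eq:landing}. Finally, the range of $G$ is the graph of the functional $v\mapsto\delta p^TG_0^{-1}v$ on $\R^4$. It is invariant under $A$, and the remaining assertions follow from \eqref{eq:basic}.
\end{proof}

The next lemma shows that a stationary line is of the required form.

\begin{lemma}\label{lem:admissible}
Let $\nu+\R p$ be a stationary line with $\nu,p$ orthonormal. It contains a point $y$ such that $(y,p)$ is admissible. If $\beta=\beta_*$, the point can be chosen so that $R=\|p_S^{(1)}\|/\|p_S^{(2)}\|$ satisfies $1<R^2\le28$.
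\end{lemma}

\begin{proof}
Take $\alpha>0$ and $y=\nu+tp$. By \eqref{eq:gram}, the numbers $d_i=(p^{(i)},y^{(i)})$ are
\[
d_1=\omega_1t-\alpha/\Lambda,\qquad d_2=\omega_2t+\alpha/\Lambda .
\]
The Gram determinant of $(y^{(i)},p^{(i)})$ does not depend on $t$, so
\begin{equation}\label{eq:area}
\|y^{(i)}\|^2\|p_S^{(i)}\|^2=\omega_i\|y^{(i)}\|^2-d_i^2=\det\Gamma_i>0 .
\end{equation}
In particular $y^{(i)}$ and $p_S^{(i)}$ are nonzero. We have $p_D=\sum_id_iy^{(i)}/\|y^{(i)}\|^2$, and this is a multiple of $A_0G_0^{-1}y$ exactly when
\[
\varphi(t)\equiv\frac{g_1d_1}{\lambda_1\|y^{(1)}\|^2}-\frac{g_2d_2}{\lambda_2\|y^{(2)}\|^2}=0 .
\]
The function $\varphi$ is negative at the zero of $d_2$ and positive at the zero $t_1=\alpha/(\Lambda\omega_1)$ of $d_1$. It has a root between them, where $d_1<0<d_2$. This root gives an admissible pair.

If $\beta=\beta_*$, then $g_1=-g_2=c$, and $\varphi(0)$ has the sign of
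\[
\lambda_1(\lambda_2-\xi_*)-\lambda_2(\xi_*-\lambda_1)=2\varpi-\sigma\xi_*<0 .
\]
So we may take $0<t<t_1$. From \eqref{eq:area}, \eqref{eq:dets} and $\varphi(t)=0$,
\[
R^2=\frac{\lambda_2\|y^{(2)}\|^2}{\lambda_1\|y^{(1)}\|^2}=\frac{d_2}{-d_1}>1,
\]
because $d_1+d_2=t>0$. Moreover $d_2<\alpha/(\Lambda\omega_1)$, so \eqref{eq:xibounds} and \eqref{eq:weights} give $d_2^2\le9\xi_*\zeta_*/\Lambda^2\le27\det\Gamma_2$. By \eqref{eq:area}, $\|p_S^{(2)}\|^2\ge\omega_2/28$. Since $\|p_S^{(1)}\|^2\le\omega_1<\omega_2$, we obtain $R^2\le28$.
\end{proof}

\section{Lower Bounds for Restarted AATGS}
\label{sec:lower}
All the systems in this section have at most five distinct eigenvalues. Without restarts, AATGS(3) therefore finds their exact solution no later than at the iterate $x_6$ \cite[Proposition 2.3 and Corollary 2.6]{aatgs}.

\subsection{A single restart}
We first switch off the monitor and prescribe one restart.

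\begin{theorem}\label{thm:single}
Let $\lambda_1<1/\beta<\lambda_2$ and $\epsilon>0$. There is a symmetric system of order five with spectrum in $[\lambda_1,\lambda_2]$ on which AATGS(3), started at $x_0=0$, restarted after step $3$ and never again, does not break down or terminate, and
\[
\rho-\epsilon<\frac{\|r_{j+1}\|}{\|r_j\|}<\rho+\epsilon\qquad\text{for all } j\ge4 .
\]
In particular, $\liminf_{j\to\infty}\|f_j\|^{1/j}\ge\rho-\epsilon$.
\end{theorem}

\begin{proof}
We first arrange that the second cycle has defect exactly zero. Take the pair $(y,p)$ from Lemma~\ref{lem:admissible}, and rotate $p_S$ in the plane $S$ by a small angle $\vartheta$. The pair remains admissible. Since $\det(A_0|_D)=\varpi$, the line $y+\R p$ has
\[
J=\frac{(A_0y,y)(A_0p_S,p_S)-\varpi\|y\|^2\|p_S\|^2}{\|y\|^2-(y,p)^2}.
\]
Only the factor $(A_0p_S,p_S)$ depends on $\vartheta$. Its derivative at $\vartheta=0$ is nonzero because $p_S$ is not an eigenvector. So $J$ changes sign at $\vartheta=0$, and by \eqref{eq:ratio} so does the defect.

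Fix a small $\vartheta_0>0$. For all sufficiently small $\delta$, the defect of the line \eqref{eq:landing} with respect to $A$ has opposite signs at $\vartheta=\pm\vartheta_0$. By continuity it vanishes for some $|\vartheta|<\vartheta_0$. Thus, for every $\epsilon'>0$, there is a system whose second cycle starts from a line $L^0$ with
\[
\|\hat A-A_0\|<\epsilon',\qquad \|z(L^0)-z_*\|<\epsilon',
\]
and with defect zero for $\hat A$. By Lemmas~\ref{lem:three} and~\ref{lem:zero}, as long as the lines $L^k=\Phi^k(L^0)$ are regular, $r_{4+k}$ is the point of $L^k$ closest to the origin. All these lines have defect zero and the same value of $E$, computed with $\hat A$.

It remains to keep the lines near $z_*$. Let $V(z)=|J|+|E(z)-E(z_*)|$, computed with $A_0$. By Lemma~\ref{lem:min} there is a closed ball $\mathcal B\subset\mathcal U$ around $z_*$ on which $V$ vanishes only at $z_*$. We may assume that $\|a_2\|/\|a_1\|$ is within $\epsilon/2$ of $\rho$ on $\mathcal B$. Choose a smaller open ball $\mathcal B'$ around $z_*$ whose closure is mapped by $\Phi$, for $A_0$, into the interior of $\mathcal B$.

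If $z(L^k)\in\mathcal B$, then $V(z(L^k))=O(\epsilon')$ by (P), with a constant independent of $k$. Since $V$ has a positive minimum on $\mathcal B\setminus\mathcal B'$, this forces $z(L^k)\in\mathcal B'$ when $\epsilon'$ is small. Then (P) gives $z(L^{k+1})\in\mathcal B$. By induction all the lines have coordinates in $\mathcal B$, and (P) yields the bounds on the ratios. The last assertion follows from \eqref{eq:upper}.
\end{proof}

\subsection{The automatic restart}
We now let the monitor choose the restarts. The next lemma shows that it triggers the restart required by Lemma~\ref{lem:entry}.

\begin{lemma}\label{lem:monitor}
Let $\lambda_1=C=1$, $\beta=\beta_*$ and $\eta\ge(1+28/\kappa^2)^{1/2}$. Use the pair from Lemma~\ref{lem:admissible} in \eqref{eq:Gdelta}--\eqref{eq:f0}. There is a $\delta_1(\kappa)>0$ such that, for $\delta\le\delta_1/\eta$ and $m\ge3$, the first restart of Algorithm~\ref{alg:restart} follows step $3$. Moreover, no cycle ends after one step.
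\end{lemma}

\begin{proof}
At the first step of any cycle, $w_j=\|A^{-1}q_j\|_\infty\le1\le\eta$. This proves the last assertion.

In the first cycle, $\Delta f_1$ is a multiple of $Ge_1$ and $\Delta f_2$ is a multiple of $Ge_2$. With entries of $G$ taken in the basis $e_1,\ldots,e_5$,
\[
w_2\le\frac{\|A^{-1}Ge_1\|+|G_{11}|\,\|A^{-1}e_1\|}{|G_{21}|}.
\]
The two eigencomponents of $e_1$ have norms $1/\sqrt{1+R^2}$ and $R/\sqrt{1+R^2}$. As $\delta\to0$, therefore,
\[
|G_{11}|\to c\,\frac{R^2-1}{R^2+1},\qquad |G_{21}|\to\frac{2cR}{R^2+1},\qquad \|A^{-1}Ge_1\|\to c\,\|A_0^{-1}e_1\| .
\]
The bound on $w_2$ tends to
\[
R\,\|A_0^{-1}e_1\|=\frac{R}{\sqrt{1+R^2}}\sqrt{1+R^2/\kappa^2}<\sqrt{1+28/\kappa^2}.
\]
So $w_2\le\eta$ for small $\delta$. Finally, $w_3\ge\|A^{-1}Ge_2\|_\infty/|G_{32}|$. The numerator has a positive limit and $|G_{32}|\le\delta$, so $w_3>\eta$ if $\delta\eta$ is small enough.
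\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:auto}
Let $\beta=2/(\lambda_1+\lambda_2)$, $C>0$, $0<\eta<\infty$, and $\hat\eta=\eta\lambda_1/C$. Assume that either
\begin{enumerate}
\item[(a)] $m=3$, or
\item[(b)] $4\le m\le\infty$, $\kappa\ge40$ and $\hat\eta\le1/8$.
\end{enumerate}
Then for every $N\ge4$ there is a symmetric system with spectrum in $[\lambda_1,\lambda_2]$, of order at most $5\lceil36/\hat\eta^2\rceil$, on which Algorithm~\ref{alg:restart} started at $x_0=0$ performs $N$ steps without breakdown and
\begin{equation}\label{eq:main}
\|f_j\|\ \ge\ \frac{c_0}{(N^4+\hat\eta)^2}\;\rho^{\,j}\,\|f_0\|,\qquad 0\le j\le N .
\end{equation}
The constant $c_0>0$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Dividing $A$ and $b$ by $\lambda_1$ and multiplying $\beta$ by $\lambda_1$ leaves the iterates unchanged and multiplies the monitor by $\lambda_1$. The monitor is also proportional to $C$. We may thus assume $\lambda_1=C=1$ and $\eta=\hat\eta$. All constants below depend only on $\kappa$.

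\emph{Step 1: $m=3$ and $\eta\ge(1+28/\kappa^2)^{1/2}$.} Take the system of Lemma~\ref{lem:monitor} with
\[
\delta=\frac{\delta_0}{N^4+\eta},
\]
where $\delta_0$ is a small constant. The first restart follows step $3$. By Lemma~\ref{lem:entry}, the later residuals are those of a run with $\hat A=A_0+O(\delta)$, starting from a line $L^0$ with $z(L^0)=z_*+O(\delta)$. Also, $\|r_4\|\ge c_1\delta^2$ with $c_1>0$.

List in order, as $L^0,L^1,\ldots$, the lines that Lemma~\ref{lem:three} associates with the second and later cycles. If a cycle ends after its step $3i+4$, we omit its last line $L_{i+1}$. No cycle ends after one step, so each line in the list arises from the previous one either by $\Omega$, or by one of $\Phi,\Psi,\Omega'$ followed by $\hat G=I-\beta\hat A$. Fewer than $N$ transitions occur in $N$ steps.

Since $\hat G=c\operatorname{diag}(1,1,-1,-1)+O(\delta)$, it changes the coordinates of a line by $O(\delta)$ and multiplies its distance to the origin by $c+O(\delta)$. Put $\varepsilon_k=z(L^k)-z_*$. As long as $z(L^k)\in\mathcal U$, property (P) gives
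\[
\varepsilon_{k+1}=M_k\varepsilon_k+O(\|\varepsilon_k\|^2+\delta),
\]
where $M_k$ is one of the four Jacobians in Lemma~\ref{lem:linear}. Summing this recurrence and using that lemma, we obtain a constant $K_1$ such that
\[
\|\varepsilon_k\|\le K_1N^2\Big(\delta+\max_{i<k}\|\varepsilon_i\|^2\Big),\qquad k\le N .
\]
If $\delta_0$ is small, then $4K_1^2N^4\delta\le1$ and $\mathcal U$ contains the ball of radius $2K_1N^2\delta$ around $z_*$. An induction now shows that
\begin{equation}\label{eq:track}
\|\varepsilon_k\|\le2K_1N^2\delta,\qquad k\le N,
\end{equation}
whatever restart times the monitor selects. In particular, all the lines are regular and there is no breakdown.

For $5\le j\le N$, the ratio $\|r_j\|/\|r_{j-1}\|$ equals $c+O(N^2\delta)$ if step $j$ begins a cycle, and $\rho+O(N^2\delta)$ otherwise. We have $c>\rho$ by \eqref{eq:rhoc}, and $N^3\delta\le\delta_0$. For small $\delta_0$, multiplying the ratios gives
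\[
\|f_j\|\ge\|r_j\|\ge\tfrac12c_1\delta^2\rho^{\,j-4},\qquad 4\le j\le N .
\]
For $j<4$ we have $\|f_j\|\ge\|f_4\|$ by \eqref{eq:upper}. Since $\|f_0\|\le1$, this proves \eqref{eq:main}.

\emph{Step 2: $m\ge4$, $\kappa\ge40$ and $1.01\le\eta\le1.02$.} These thresholds are covered by Step 1. We claim that in the run of Step 1 no cycle has more than three steps. The run is then the same for every $m\ge3$.

The first cycle has three steps. Consider a later cycle that reaches its third step, and number its steps from one. Since $\Delta f_2$ is a multiple of $Gp_2$,
\begin{equation}\label{eq:w3}
w_3\ge\frac{|s_{13}|\,w_1+\|\Delta x_2\|_\infty}{s_{33}}
=\frac{|(Ap_2,p_1)|}{|(Ap_2,p_3)|}\,\|A^{-1}p_1\|_\infty+\frac{\|A^{-1}Gp_2\|_\infty}{\beta\,|(Ap_2,p_3)|}.
\end{equation}
We evaluate the right side for $A_0$ and a stationary line. As $\Phi(L)$ is also stationary, $p_2$ has the same weights $\omega_i$ as $p_1$, and $|(A_0p_2,p_1)|=|(A_0p_2,p_3)|$. The sum of the squares of these two numbers is $\|A_0p_2\|^2-(A_0p_2,p_2)^2=\Lambda^2\omega_1\omega_2$. So each equals $\Lambda\sqrt{\omega_1\omega_2/2}$.

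Now use $\|v\|_\infty\ge\|v^{(1)}\|/\sqrt2$, $c/\beta=\Lambda/2$, and \eqref{eq:weights}. The right side of \eqref{eq:w3} is at least
\[
\sqrt{\frac{\omega_1}{2}}+\frac{1}{2\sqrt{\omega_2}}>\frac1{\sqrt6}+\frac{\sqrt6}{4}>1.0206 .
\]
By \eqref{eq:track} and (P), passing to the actual run changes this bound by $O(\delta_0)$. Thus $w_3>1.02\ge\eta$ for small $\delta_0$, which proves the claim.

\emph{Step 3: the other thresholds.} Replace a system of order five by the direct sum of $M$ copies of it. All the $s_{ij}$ are multiplied by $\sqrt M$, while $\|\Delta x_j\|_\infty$ is unchanged. Each copy therefore follows the run of the original system with the threshold $\eta\sqrt M$.

In case (a) take $M=\lceil36/\eta^2\rceil$. Then $6\le\eta\sqrt M\le6+\eta$, and Step 1 applies because $1+28/\kappa^2<36$. In case (b) take $M=\lceil(1.01/\eta)^2\rceil$. Then $1.01^2\le\eta^2M\le1.01^2+1/64<1.02^2$, and Step 2 applies. Reducing $c_0$ by an absolute factor completes the proof.
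\end{proof}

To express the theorem as an iteration count, fix the parameters of the algorithm. Let $N(t)$ be the largest $j$ such that $\|f_j\|>t\|f_0\|$ in some run on a symmetric system with spectrum in $[\lambda_1,\lambda_2]$.

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:auto},
\[
\frac1{\log(1/\rho)}\le\liminf_{t\to0}\frac{N(t)}{\log(1/t)}\le\limsup_{t\to0}\frac{N(t)}{\log(1/t)}\le\frac1{\log(1/c)} .
\]
As $\kappa\to\infty$, the left side is $2\kappa/9+O(1)$ and the right side is $\kappa/2+O(1)$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:upper}. For the lower bound let $0<\rho'<\rho$ and $N=\lfloor\log t/\log\rho'\rfloor$. For small $t$ we have $c_0(N^4+\hat\eta)^{-2}\rho^N>(\rho')^N\ge t$, so $N(t)\ge N$ by \eqref{eq:main}. Now let $\rho'\to\rho$.
\end{proof}

Without restarts, \eqref{eq:cheb} bounds the same upper limit by $\sqrt\kappa/2$. For $m=3$ the lower bound in the corollary does not depend on $\eta$. No finite threshold restores the square-root rate, even if it is chosen with knowledge of $\lambda_1$ and $\lambda_2$.

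\section{Conclusion}
\label{sec:conclusion}
The convergence theory of AATGS(3) for symmetric positive definite systems cannot be extended to its automatically restarted version. With the optimal fixed point parameter and any finite threshold, the worst-case asymptotic gain over the fixed point iteration is at most a factor $9/4+o(1)$ for large $\kappa$. No rounding error, nonlinearity or asymmetry is involved. The cause is the pair of iterates kept at the restart, which can start a Conjugate Residual recurrence in a wrong direction. A restart that keeps one iterate and takes a new fixed point step does not have this effect, since \eqref{eq:cheb} then holds within each cycle.

These are worst-case results. The examples have tightly clustered eigenvalues, and their slow phase begins after the residual has dropped by a factor of order $\delta^2$. They make no claim about typical problems. We have not determined the exact worst-case factor between $\rho$ and $c$. The automatic restart with $\beta<\beta_*$, and windows $m\ge4$ with large thresholds, also remain open.

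\end{document}
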